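\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tl}[1]{\overline{#1}}
\DeclareMathOperator{\diag}{diag}

\title[Input-to-State Stability of Kermack--McKendrick Models]{Input-to-State Stability of Kermack--McKendrick Epidemic Models and Its Breakdown for a Fixed Generation Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper asks how far a disease can be displaced from equilibrium by small fluctuations of the birth/immigration rate when infectivity depends on the age of infection. For irreducible multigroup Kermack--McKendrick models with bounded, sufficiently decaying kernels, input-to-state stability (ISS) is proved with a linear gain, the initial incidence being measured logarithmically in the endemic case. Once the shape of the kernels and the death rates are fixed, one gain serves any compact set of positive nominal rates, across the epidemic threshold, and all generation time scales $m\in(0,1]$. The dependence on the shape cannot be removed, even with nonlinear gains. In one population with a fixed generation time, arbitrarily small fluctuations can lead from the endemic equilibrium to a state in which almost all infections of a generation occur at once. Hence that model is not ISS, and SEIR-type chains with arbitrarily many stages have no common gain. For one population with fixed endemic parameters and fixed $\vartheta\in(0,1)$, the largest deviation over inputs of magnitude $\eps>0$ and bounded generation time densities supported in $[\vartheta m,m]$ has the exact order $\eps+m$.
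\end{abstract}

\maketitle

\section{Introduction}

An immunizing infection stays endemic because births and immigration replenish the susceptible population. That supply is never constant, and its variation can have visible dynamical effects \cite{HE}. An endemic equilibrium is therefore a useful prediction only if small variations of the supply produce small deviations. Input-to-state stability (ISS) \cite{So} expresses this requirement.

Ito \cite{I} established ISS of the SIR model with respect to the newborn/immigration rate, and emphasized that the gain is linear although the input may cross a bifurcation. His endemic result assumes $\hat R_0>\gamma/\mu+2$, where $\hat R_0$ is the basic reproduction number, $\gamma$ the recovery rate and $\mu$ the death rate. Ito, Malisoff and Mazenc later constructed global strict Lyapunov functions and proved ISS for models with quarantine and vaccination \cite{IMM1,IMM2}. These works concern a few compartments with exponentially distributed sojourn times.

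For constant supply, much more is known. Global stability holds for the infection-age model of Kermack and McKendrick \cite{KM} with demography \cite{MMW,Me}, and for its multigroup versions \cite{GLS,LSW,Th}. Essentially one Volterra functional works for every infectivity profile. Its derivative is only semidefinite, so it does not provide a gain. One may still expect robustness to be as universal as stability. This paper shows to what extent this is so.

The first objective is ISS of the multigroup infection-age model. Theorem \ref{thm:iss} gives a linear gain for every irreducible model with bounded, sufficiently decaying kernels. The gain stays bounded in two singular limits. One is $\hat R_0\to1$, where exponential stability is lost. The other is the limit of short infections, where the endemic equilibrium becomes a lightly damped oscillator. The latter is the regime of acute diseases, for which $\gamma/\mu$ is in the thousands.

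The second objective is to decide whether the gain can be chosen independently of the infectivity profile. It cannot. Theorem \ref{thm:fail} shows that, for a fixed generation time, arbitrarily small inputs can gather the steady flow of infections into one cohort. It was known that narrow stage distributions make epidemic models less stable \cite{Ll}. The effect found here is of a different kind, since its size does not shrink with the input. Theorem \ref{thm:sharp} identifies that size. For one endemic population whose generation times lie within a fixed ratio of each other, it is of the order of the number of births in one generation.

\section{Preliminaries}

Let $\R_+=[0,\infty)$. The symbol $|v|$ denotes the maximum norm, $\one$ the vector of ones, and $\|\cdot\|_\infty$ the essential supremum. The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning \cite{So}. The notation $X\lesssim Y$ means $X\le CY$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. The data on which the positive constants $c,C$ may depend are named in each proof. Put
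\[
g(x)=x-1-\log x,\qquad G(y)=g(e^y).
\]
For a kernel $A$ on $\R_+$, write $(A*\phi)(t)=\int_0^\infty A(\tau)\phi(t-\tau)d\tau$ and $\tl A(\tau)=\int_\tau^\infty A$. If $A,\tl A$ are integrable and $\phi$ is bounded, then
\begin{equation}\label{eq:tail}
(\tl A*\phi)'=\tl A(0)\phi-A*\phi .
\end{equation}
For a function on $\R$ and $T>0$, define
\[
[\phi]_T=\sup_{t}\int_{t-T}^t|\phi| .
\]
If $r$ is a measure with total variation $\|r\|$, then $[r*\phi]_T\le\|r\|[\phi]_T$ and $[|r*\phi|^2]_T\le\|r\|^2[|\phi|^2]_T$.

The Paley--Wiener theorem \cite[Ch.~2, Theorem 4.1]{Gr} will be used in the following form, where $\mathcal L$ is the Laplace transform. If $M\in L^1(\R_+;\R^{n\times n})$ and $I-\mathcal LM(z)$ is invertible for $\operatorname{Re}z\ge0$, then $\delta_0I-M$ has a convolution inverse in $\delta_0I+L^1(\R_+;\R^{n\times n})$.

\begin{lemma}\label{lem:win}
Let $U,Q\ge0$ be functions on $\R$ with $U_*:=\sup U<\infty$. Suppose that $U(t_2)-U(t_1)+\int_{t_1}^{t_2}Q\le\eta T$ whenever $0\le t_2-t_1\le T$. Then
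\[
[Q]_T\le U_*+\eta T,\qquad U_*\le [U]_T/T+\eta T .
\]
\end{lemma}
\begin{proof}
For the first bound take $t_2-t_1=T$. For the second, average over $t_1$.
\end{proof}

\begin{lemma}\label{lem:sat}
For $0<\kappa\le b$, let $h(y)=\max\{-b,\min\{\kappa y,b\}\}$ and $\psi(y)=h(y)(e^y-1)$. With absolute constants,
\[
h^2\lesssim b\psi,\qquad h^2\lesssim b\kappa G,\qquad \kappa\min\{|y|,1\}\,|e^y-1|\le\psi(y).
\]
Moreover, $\kappa G(y)\lesssim L\psi(y)+\kappa z$ if $L\ge1$, $z\ge0$ and $y\ge-Lb/\kappa-z$.
\end{lemma}
\begin{proof}
The first three bounds follow from $\kappa\min\{|y|,1\}\le|h(y)|\le b\min\{|y|,1\}$ and $h(y)^2\le b\kappa\min\{y^2,|y|\}$. For $y\ge-1$, the third gives $\kappa G\lesssim\psi$. For $y<-1$, use $\kappa G(y)\le\kappa|y|\le L|h(y)|+\kappa z$ and $|h(y)|\le2\psi(y)$.
\end{proof}

\section{Kermack--McKendrick Model}

Let $S_i$ be the susceptible population and $F_i$ the incidence in group $i=1,\dots,n$. Consider
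\begin{equation}\label{eq:km}
S_i'=B_i(t)-\mu_iS_i-F_i,\qquad F_i=S_i\Lambda_i,\qquad \Lambda=A*F
\end{equation}
for $t\ge0$. Here $\mu_i>0$, and the birth/immigration rate $B\ge0$ is bounded and measurable. The initial data are $S(0)\ge0$ and a bounded measurable history $F\ge0$ on $(-\infty,0)$. The matrix kernel is written as
\[
A(\tau)=m^{-1}a(\tau/m),\qquad 0<m\le1,
\]
so that $a$ is its shape and $m$ is the time scale of a generation. Assume that
\begin{equation}\label{eq:ass}
0\le a_{ij}(\tau)\le a_0(1+\tau)^{-4}\ \text{ for some }a_0,\qquad \bA:=\int_0^\infty a\ \text{ is irreducible}.
\end{equation}
For $n=1$, irreducibility means $\bA>0$. The bound holds for any bounded infectivity multiplied by an exponentially decaying survival probability. Thus mass-action SIR, SEIR and staged-progression models and their multigroup forms are included. For the SIR model, $A(\tau)=\beta e^{-(\gamma+\mu)\tau}$ and $m=1/(\gamma+\mu)$ in a suitable time unit.

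The first equation bounds $S$ and the integrals of $F$ over unit intervals. By \eqref{eq:ass}, $\Lambda$ and $F$ are then bounded. Hence the unique local solution is global. For fixed $m$, solutions with uniformly bounded data and inputs are uniformly bounded and equicontinuous on $\R_+$.

For a constant vector $B$, let $R_0(B)$ be the spectral radius of $\diag(B_i/\mu_i)\bA$. Fix a nominal rate $\hat B\in(0,\infty)^n$, and put $\hat R_0=R_0(\hat B)$ and $u=B-\hat B$. If $\hat R_0\le1$, let $\hat S_i=\hat B_i/\mu_i$ and $\hat F=0$. If $\hat R_0>1$, let $(\hat S,\hat F)$ be the unique equilibrium with $\hat F\in(0,\infty)^n$. Its equations are those of the multigroup SIR model, for which existence and uniqueness are known \cite{GLS}.

The deviation from the equilibrium is measured by
\begin{equation}\label{eq:norm}
|\tilde x(t)|=|S(t)-\hat S|+\max_i\sup_P\bigl|\bigl(P*(F_i-\hat F_i)\bigr)(t)\bigr|,
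\end{equation}
where $P$ runs over the nonincreasing functions with $0\le P(\tau)\le e^{-\mu_i\tau}$. This controls all the successive stages of infection. In the SIR model, $I$ corresponds to $P=e^{-(\gamma+\mu)\tau}$ and $I+R$ to $P=e^{-\mu\tau}$. The initial data are measured by
\[
\omega_0=|S(0)-\hat S|+
\begin{cases}
\sup_{t<0}|F(t)|,&\hat R_0\le1,\\
\sup_{t<0}\max_i|\log(F_i(t)/\hat F_i)|,&\hat R_0>1.
\end{cases}
\]
A singular measure is needed in the second case because $F=0$ is invariant.

\section{A Linear Gain across the Bifurcation}

The answer to the first objective is the following.

\begin{theorem}\label{thm:iss}
Assume \eqref{eq:ass}, and let $\mathcal B\subset(0,\infty)^n$ be compact. There is a constant $C$, depending only on $a$, $(\mu_i)$ and $\mathcal B$, such that the following hold for all $\hat B\in\mathcal B$ and $m\in(0,1]$.

\textup{(i)} There is $\Phi\in\mathcal{KL}$, which may depend on $\hat B$ and $m$, such that all solutions of \eqref{eq:km} with $\omega_0<\infty$ satisfy
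\[
|\tilde x(t)|\le\Phi(\omega_0,t)+C\|u\|_\infty\qquad(t\ge0).
\]

\textup{(ii)} If $\hat R_0\le1$, or if $F$ does not vanish identically on any half-line $[t,\infty)$, then
\[
\limsup_{t\to\infty}|\tilde x(t)|\le C\limsup_{t\to\infty}|u(t)| .
\]
\end{theorem}

The bounded input is restricted only by $B\ge0$, so $R_0(B(t))$ may cross $1$ any number of times.

\begin{remark}
The proof of (ii) is unchanged if the contribution of the history to $\Lambda$ is replaced by any continuous nonnegative function tending to zero. Thus (ii) applies to compartmental models with arbitrary initial states.
\end{remark}

\begin{remark}
Irreducibility cannot be omitted. Take $\mu_1=\mu_2=1$, $\hat B=\one$, and let $\bA$ have the rows $(1,0)$ and $(1,1)$. The input $u=(\eps,0)$ has an equilibrium with $F_1=\eps$ and $F_2(\eps+F_2)=\eps$, so $F_2\sim\sqrt\eps$.
\end{remark}

\section{Sharply Timed Generations}

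Let $n=1$ and $\hat R_0>1$, and choose the population unit so that $\hat S=1$. Then $A$ is the probability distribution of the generation time, and $\hat F=b:=\mu(\hat R_0-1)$. For $A=\delta_m$ the model becomes
\begin{equation}\label{eq:soper}
S'=\mu+b+u-\mu S-F,\qquad F(t)=S(t)F(t-m),
\end{equation}
which is Soper's model \cite{Sp} with mortality. When $u=0$, the functional $g(S)+b\int_{t-m}^tg(F/b)$ has derivative at most $-\mu(S-1)^2/S$. Since $S$ and $S'$ are bounded above, $S\to1$ for all positive continuous initial data.

Let $X_*$ be the unique positive root of
\begin{equation}\label{eq:Xstar}
X=(1-e^{-\mu m})\Bigl(\hat R_0-\frac{X}{e^X-1}\Bigr).
\end{equation}
It lies between $(1-e^{-\mu m})(\hat R_0-1)$ and $(1-e^{-\mu m})\hat R_0$. It is the size of a cohort which is infected at one instant and reproduces itself exactly one generation later.

\begin{theorem}\label{thm:fail}
Let $\mu,b>0$ and $m\in(0,1]$. For all $\eps,\eta>0$ there are an input with $\|u\|_\infty\le\eps$, a time $t_0>0$ and an interval $\mathcal I\subset[t_0,t_0+m]$ of length at most $\eta$ such that the solution of \eqref{eq:soper} starting at the endemic equilibrium satisfies
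\begin{equation}\label{eq:cohort}
\int_{\mathcal I}F>X_*-\eta,\qquad\int_{[t_0,t_0+m]\setminus\mathcal I}F<\eta,\qquad\sup_{\mathcal I}|S-1|>\frac{X_*}3 .
\end{equation}
If probability densities $A_k$, each obeying a bound as in \eqref{eq:ass}, converge weakly to $\delta_m$, the same input gives \eqref{eq:cohort} for the kernel $A_k$ for all large $k$.
\end{theorem}

Thus \eqref{eq:soper} is not ISS, however small the input range is. The theorem also concerns ordinary differential equations. The chain
\[
E_1'=F-\tfrac kmE_1,\qquad E_j'=(\tfrac km-\mu)E_{j-1}-\tfrac kmE_j\quad(2\le j\le k),\qquad F=\beta_kSE_k,
\]
with $k>\mu m$ and $\beta_k$ chosen to keep $\hat S=1$, has the Erlang kernel of order $k$ and mean $m$. Each chain is ISS by Theorem \ref{thm:iss}, and all have the same $\hat R_0$, death rate and mean generation time. Yet no $\Gamma\in\mathcal K$ is an ISS gain for all of them.

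To measure the effect, fix $\vartheta\in(0,1)$, and let $\mathcal A_m$ be the set of bounded probability densities supported in $[\vartheta m,m]$. No common bound is imposed on them. Let $\Gamma(\eps,m)$ be the supremum of $|\tilde x(t)|$ over $t\ge0$, $A\in\mathcal A_m$ and $\|u\|_\infty\le\eps$, for solutions starting at the endemic equilibrium.

\begin{theorem}\label{thm:sharp}
There are $c,C>0$, depending only on $\mu$, $b$ and $\vartheta$, such that
\[
c(\eps+m)\le\Gamma(\eps,m)\le C(\eps+m)\qquad(\eps>0,\ 0<m\le1).
\]
For $A\in\mathcal A_m$, every solution in Theorem \ref{thm:iss}\textup{(ii)} satisfies $\limsup|\tilde x|\le C(\limsup|u|+m)$.
\end{theorem}

Since $\Gamma(0,m)=0$, the worst-case response jumps at $\eps=0$.

\section{Proofs for the Linear Gain}\label{sec:pf1}

Call a bounded nonnegative solution of \eqref{eq:km} on all of $\R$ \emph{complete}. Put $b=|\hat F|$. In Sections \ref{ss:apr}--\ref{ss:end}, constants depend only on $a$, $(\mu_i)$ and $\mathcal B$.

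\begin{proposition}\label{prop}
There is $c_1>0$, with $c_1b\le\frac12\min_i\hat F_i$, for which the following holds. Let a complete solution satisfy $\|u\|_\infty\le\eps$. If $\eps<c_1b$, assume also that $\inf F_i>0$ for all $i$. Then $\sup_t|\tilde x(t)|\lesssim\eps$.
\end{proposition}

\subsection{Reductions}\label{ss:apr}
Insert $F_i-\hat F_i=u_i-\mu_i(S_i-\hat S_i)-S_i'$ in \eqref{eq:norm} and integrate by parts. This gives
\begin{equation}\label{eq:red}
\sup_t|\tilde x(t)|\lesssim\eps+\|S-\hat S\|_\infty ,
\end{equation}
so only $S$ has to be estimated. We may take $\eps>0$. Since $0\le S_i\le(\hat B_i+\eps)/\mu_i$, the claim is trivial unless $\eps<\frac12\min_i\hat B_i$, which is assumed from now on. Then $[F]_1\lesssim1$ and $[\Lambda]_1\lesssim1$. Hence
\begin{equation}\label{eq:Slow}
1\gtrsim S_i(t)\ge\int_{t-1}^tB_i(r)\exp\Bigl(-\int_r^t(\mu_i+\Lambda_i)\Bigr)dr\gtrsim1 .
\end{equation}
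The same holds for $\hat S_i$. Irreducibility and $\hat F=\diag(\hat S)\bA\hat F$ then give $\hat F_i\asymp b\lesssim1$. Fix $\tau_0\in(0,1]$ such that no column of $\tl a(\tau_0)$ vanishes.

\subsection{Near the threshold}
\begin{lemma}\label{lem:crit}
Let $B^c_i\asymp1$, $R_0(B^c)=1$ and $S_i^c=B_i^c/\mu_i$. If $\|B-B^c\|_\infty\le\delta$ with $0<\delta\lesssim1$, then $\|S-S^c\|_\infty\lesssim\delta$.
\end{lemma}
\begin{proof}
Put $\sigma_i=S_i/S_i^c$, $s=\sigma-\one$ and $s_*=\|s\|_\infty$. Let $w$ be a left Perron vector of $\diag(S^c)\bA$ with $w_i\asymp1$. Define
\[
J=\sum_iw_iS_i^c(\tl A*F)_i,\qquad U=\sum_iw_iS_i^cg(\sigma_i)+J,
\]
and let $J_*,U_*$ be their suprema. By \eqref{eq:tail}, $J'=\sum_iw_i(1-1/\sigma_i)F_i$. Therefore
\[
U'=\sum_iw_i\frac{s_i}{\sigma_i}(B_i-B_i^c-B_i^cs_i)\le-c|s|^2+C\delta^2 .
\]
Lemma \ref{lem:win}, the equation for $S$ and $\int\tl A\lesssim m$ give
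\begin{equation}\label{eq:crit}
[|s|^2]_T\lesssim U_*+\delta^2T,\qquad[F]_T\lesssim\delta T+[s]_T+s_*,\qquad[J]_T\lesssim m[F]_T .
\end{equation}
Thus $[U]_T\lesssim U_*+(\delta^2+m\delta+ms_*)T$ for $T\ge1$. With $T$ a large constant, Lemma \ref{lem:win} yields $s_*^2\lesssim U_*\lesssim\delta^2+m\delta+ms_*$. Hence
\begin{equation}\label{eq:crude}
s_*\lesssim\delta+m .
\end{equation}

Now let $\delta\le m$ and $T=m/\delta$. Since $\sigma_i\le1+C\delta$, we have $J'\le C\delta|F|$. Therefore $J_*\le[J]_T/T+C\delta[F]_T\lesssim\delta[F]_T$. Use \eqref{eq:crit}, $[s]_T^2\le T[|s|^2]_T$ and $U_*\lesssim s_*^2+J_*$ to get
\[
J_*\lesssim\delta m+\sqrt{\delta m}\,(s_*+\sqrt{J_*}),\qquad\text{hence}\qquad J_*\lesssim\delta m+\sqrt{\delta m}\,s_* .
\]
Because $J(t)\gtrsim\int_{t-\tau_0m}^t|F|$, we have $[F]_1\lesssim J_*/m$. Variation of constants gives
\[
s_*\lesssim\delta+[F]_1\lesssim\delta+\sqrt{\delta/m}\,s_* .
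\]
This proves the lemma when $\delta/m$ is below a small constant. Otherwise \eqref{eq:crude} does.
\end{proof}

Suppose that $\hat R_0\le1$. If $R_0(\hat B+\eps\one)<1$, taking suprema in $F=\diag(S)A*F$ shows that $F=0$, and Proposition \ref{prop} follows. Otherwise $R_0(\hat B+\eps'\one)=1$ for some $\eps'\in[0,\eps]$, and it follows from the lemma with $\delta=2\eps$.

Suppose that $\hat R_0>1$. The vector $B^c=(\mu_i\hat S_i)=\hat B-\hat F$ satisfies $R_0(B^c)=1$, so
\begin{equation}\label{eq:bplus}
\|S-\hat S\|_\infty\lesssim b+\eps .
\end{equation}
This settles the case $\eps\ge c_1b$. The case $\eps<c_1b$ remains, with $c_1\le1$ still to be chosen.

\subsection{A linear equation for the logarithm of incidence}
Put $\sigma_i=S_i/\hat S_i$, $s=\sigma-\one$, $f_i=F_i/\hat F_i$, $v_i=u_i/\hat S_i$, $b_i=\hat F_i/\hat S_i\asymp b$ and $K_{ij}=\hat S_iA_{ij}\hat F_j/\hat F_i$. Then
\begin{equation}\label{eq:sf}
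s_i'=v_i-\mu_is_i-b_i(f_i-1),\qquad f_i=\sigma_i(K*f)_i .
\end{equation}
By \eqref{eq:bplus}, $|s|\lesssim b$. The first equation then gives $[f]_m\lesssim1$. With the second equation and \eqref{eq:ass}, we obtain
\begin{equation}\label{eq:apr}
\eps+|s|\lesssim b,\qquad m|f|\lesssim1 .
\end{equation}
The matrix $\tl K(0)$ is stochastic and irreducible. Let $\pi$ be its stationary row vector, so that $\pi_i\asymp1$, and let $m_1=\int\pi\tl K\one\asymp m$. Define the bounded functions
\[
\phi_i=\log f_i,\quad\ell_i=\log\sigma_i,\quad D_i=\log(K*f)_i-(K*\phi)_i,\quad y=\frac{\pi\tl K*\phi}{m_1}.
\]
Jensen's inequality gives $D_i\ge0$. With $q=\ell+D$, equations \eqref{eq:sf} and \eqref{eq:tail} give
\begin{equation}\label{eq:log}
\phi-K*\phi=q,\qquad m_1y'=\pi q .
\end{equation}

\begin{lemma}\label{lem:ren}
There is a matrix measure $r$ on $\R_+$ with $\|r\|\lesssim1$ and $\phi=y\one+r*q$.
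\end{lemma}
\begin{proof}
Total variation is invariant under a change of time scale, so let $m=1$. Put $e=\phi-y\one$ and $M=K-\one\pi\tl K$. Let $k_2$ be the tail of $\pi\tl K\one$, which is integrable by \eqref{eq:ass}. By \eqref{eq:tail}, $e-K*e=q-\tl K\one*y'$ and $\pi\tl K*e=k_2*y'$. Hence
\[
e-M*e=q+(k_2\one-\tl K\one)*(\pi q/m_1).
\]
Suppose that $\xi=\mathcal LM(z)\xi$ with $\operatorname{Re}z\ge0$. Since $\pi(I-\mathcal LK)=z\pi\mathcal L\tl K$, multiplication by $\pi$ gives $(z+1)\pi\mathcal L\tl K(z)\xi=0$. Thus $\pi\mathcal L\tl K(z)\xi=0$ and $\xi=\mathcal LK(z)\xi$. If $z\ne0$, all absolute row sums of $\mathcal LK(z)$ are less than $1$, because $K$ is a density. So $\xi=0$. If $z=0$, then $\xi$ is a multiple of $\one$, and $m_1>0$ forces $\xi=0$.

The Paley--Wiener theorem now provides $r$. Finally, $K_{ij}=c_{ij}a_{ij}$, where $(c_{ij})$ lies in a compact set of positive matrices making $\tl K(0)$ stochastic. On this set $\pi$ is continuous, and inversion is continuous in the convolution algebra. Hence $\|r\|$ is uniformly bounded.
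\end{proof}

\subsection{Completion of the proof of Proposition \ref{prop}}\label{ss:end}
Consider the Volterra functional of \cite{MMW,LSW},
\[
V=b\sum_i\pi_i\Bigl(\frac{g(\sigma_i)}{b_i}+\sum_j\tl K_{ij}*g(f_j)\Bigr),\qquad V_*=\sup V<\infty .
\]
Using Jensen's inequality for the second term below, we have
\begin{equation}\label{eq:Vlow}
V(t)\gtrsim|s|^2+bmG(y)+b\sum_j\int_{t-\tau_0m}^tg(f_j).
\end{equation}
Note that $g(f_i)-\sum_jK_{ij}*g(f_j)=(1-1/\sigma_i)f_i-q_i$. Hence
\[
V'=b\sum_i\pi_i\Bigl(\frac{s_i(v_i-\mu_is_i)}{b_i\sigma_i}-g(1/\sigma_i)-D_i\Bigr)\le-c(|s|^2+b|D|)+C\eps^2 .
\]
Put $e_1=r*\ell$, $e_2=r*D$ and $Q=|s|^2+b|D|+|e_1|^2+b|e_2|$. Lemmas \ref{lem:win} and \ref{lem:ren} give
\begin{equation}\label{eq:Q}
[Q]_T\lesssim V_*+\eps^2T .
\end{equation}

Take $h,\psi$ from Lemma \ref{lem:sat} with $\kappa=\min\{m,b\}$. Then
\[
(s_ih(y))'=s_i(h\circ y)'+h(y)(v_i-\mu_is_i)-b_ih(y)(f_i-1).
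\]
By \eqref{eq:log} and \eqref{eq:apr}, the first term is $O(|s|^2+|s||D|)=O(Q)$. In the other two terms, replace $h(y)$ by $h(\phi_i)$, at a cost of at most $\kappa(|e_1|+|e_2|)$. The second term is then at most
\[
C(\eps+|s|)\sqrt{b\psi(\phi_i)}+C(\eps^2+Q).
\]
By \eqref{eq:apr}, $\kappa|f_i-1|\lesssim\min\{|\phi_i|,1\}$, and so $\kappa^2(f_i-1)^2\lesssim\psi(\phi_i)$. The third term is therefore at most
\[
-b_i\psi(\phi_i)+C|e_1|\sqrt{b\psi(\phi_i)}+Cb|e_2| .
\]
Young's inequality yields
\begin{equation}\label{eq:cross}
(s_ih(y))'\le-cb\psi(\phi_i)+C(\eps^2+Q).
\end{equation}
Also $|s_ih(y)|\lesssim|s|^2+b\kappa G(y)\lesssim V_*$. Integration of \eqref{eq:cross} and \eqref{eq:Q} give
\begin{equation}\label{eq:psi}
b[\psi(\phi_i)]_T\lesssim V_*+\eps^2T .
\end{equation}

Let $L=1+\kappa V_*/(b^2m)$. By \eqref{eq:Vlow}, $-y\le1+G(y)\lesssim Lb/\kappa$. Since $|e_1|\lesssim1$, it follows that $\phi_i\ge-CLb/\kappa-|e_2|$. The last part of Lemma \ref{lem:sat}, \eqref{eq:Q} and \eqref{eq:psi} imply
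\[
[V]_T\lesssim[|s|^2]_T+bm\max_i[G(\phi_i)]_T\lesssim\frac{mL}\kappa(V_*+\eps^2T).
\]
Choose $T$ as a large constant multiple of $mL/\kappa$. Lemma \ref{lem:win} gives
\[
V_*\lesssim\frac{mL}{\kappa}\eps^2=\frac m\kappa\eps^2+\frac{\eps^2}{b^2}V_* .
\]
For small $c_1$ the last term is absorbed, so $V_*\lesssim m\eps^2/\kappa$.

If $m\le b$, then \eqref{eq:Vlow} gives $|s|\lesssim\eps$. If $b<m$, it gives $[g(f_i)]_1\lesssim V_*/(bm)\lesssim\eps^2/b^2$. Since $|f_i-1|\lesssim g(f_i)+\sqrt{g(f_i)}$, we get $b[f_i-1]_1\lesssim\eps$. Variation of constants in \eqref{eq:sf} again gives $|s|\lesssim\eps$. \qed

\subsection{Proof of Theorem \ref{thm:iss}}
Now fix $m$ and $\hat B$. Constants other than the gain may depend on them.

\begin{lemma}\label{lem:pers}
Let $\hat R_0>1$ and $\rho\ge1$. There are $t_1,c>0$ such that $F_i\ge c$ on $[t_1,\infty)$ for all $i$ whenever $\|u\|_\infty\le\frac12\min_i\hat F_i$, $|F|\le\rho$ on $\R$, and $\int_0^1|F|\ge1/\rho$.
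\end{lemma}
\begin{proof}
Let $F^0$ equal $F$ for $t\ge1/(2\rho^2)$ and zero before. Then $\int_0^1|F^0|\ge1/(2\rho)$. Since $\Lambda$ is bounded, $S_i\ge c_0>0$ for $t\ge1/(2\rho^2)$. Hence $F^0\ge c_0A*F^0$, and $F^0\ge H*F^0$ for $H=\sum_{k\ge2}(c_0A/2)^{*k}$.

The entries of $H$ are lower semicontinuous. Each set $\{H_{ii}>0\}$ is nonempty, open and closed under addition, so it contains a half-line. By irreducibility, all entries of $H$ are positive on some $[\tau_1,\infty)$. For $p=\min_iF_i/\hat F_i$ and each $L>\tau_1$, this gives
\begin{equation}\label{eq:H}
p(t)\ge c_L\int_{t-L}^{t-\tau_1}|F^0|,\qquad c_L>0 .
\end{equation}
Thus $p$ has a uniform positive lower bound on each compact subinterval of $[t_1,\infty)$, where $t_1=1+\tau_1$. It suffices to bound $p(t)$ from below at times $t\ge t_1+L$ with $p(t)=\min_{[t_1,t]}p$, for one large $L$.

Choose $\eta>0$ with $B_i/\mu_i\ge(1+3\eta)\hat S_i$, and $\tau_2$ with $(1+2\eta)\int_0^{\tau_2}K\one\ge(1+\eta)\one$. By \eqref{eq:H},
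\[
|\Lambda|\le Cp(t)/c_L+C\rho|\tl A(L/2)|\quad\text{on }[t-L/2,t-\tau_1].
\]
Suppose that $L$ is large and $p(t)$ is below a sufficiently small constant depending on $L$. Then $S_i\ge(1+2\eta)\hat S_i$ on $[t-L/4,t-\tau_1]$. By induction, $p\ge(1+\eta)^jp(t)$ on $[t-L/4+j\tau_2,t-\tau_1]$. Take the largest $j$ for which this interval has length at least $1$. Then \eqref{eq:H}, with $\tau_1+1$ in place of $L$, gives $p(t)\ge c(1+\eta)^jp(t)$ with $c$ independent of $L$. This is impossible for large $L$.
\end{proof}

For (ii), let $\eps=\limsup|u|$ and $t_k\to\infty$. A subsequence of the translates by $t_k$ converges locally uniformly, with weak-$*$ convergence of the inputs. The limit is a complete solution whose input is bounded by $\eps$. If $\eps<c_1b$, Lemma \ref{lem:pers}, applied from a suitable late time, shows that the limit has $\inf F_i>0$. Proposition \ref{prop} gives (ii).

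For (i), the function $N_i=S_i+e^{-\mu_i\cdot}*F_i$ satisfies $N_i'=B_i-\mu_iN_i$. Hence $|\tilde x(t)|\le C_\rho+2\|u\|_\infty/\min_i\mu_i$ when $\omega_0\le\rho$. Let $C$ exceed both $1+2/\min_i\mu_i$ and the constant of Proposition \ref{prop}. Define
\[
\Phi_0(\rho,t)=\sup\bigl\{(|\tilde x(t')|-C\|u\|_\infty)_+:\ \omega_0\le\rho,\ t'\ge t,\ u\text{ arbitrary}\bigr\}<\infty .
\]
This function is monotone in each variable. It has a $\mathcal{KL}$ majorant provided that $\Phi_0(\rho,t)\to0$ as $t\to\infty$ and $\Phi_0(\rho,0)\to0$ as $\rho\to0$.

If either limit fails, there are solutions with bounded $\omega_0$ and
\[
|\tilde x_k(t_k)|\ge C\|u_k\|_\infty+\delta,\qquad\delta>0,
\]
such that either $t_k\to\infty$, or $t_k$ is bounded and $\omega_0\to0$. The norms $\|u_k\|_\infty$ are bounded, and we may assume that they converge to some $\eps$. In the first case, pass to a limit of translates as above. In the second, pass to a solution starting at the equilibrium and extend it as a constant to negative times. If $\eps<c_1b$, Lemma \ref{lem:pers} applies uniformly for large $k$, since the histories are uniformly positive. In the second case the limiting incidence is moreover positive on compact intervals. Either limit thus satisfies the hypotheses of Proposition \ref{prop} and violates its conclusion. \qed

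\section{Proofs for Sharply Timed Generations}

\subsection{Proof of Theorem \ref{thm:fail}}
Rescale time so that $m=1$, and assume $\eps<b$. Constants depend only on $\mu$ and $b$. A large integer $N$ will be fixed at the end. Put $d=1/N$. The symbol $o(1)$ refers to $N\to\infty$.

\smallskip\noindent\emph{Step 1. Pulse trains which need only a small input.}
Every positive $C^1$ function $F$ solves \eqref{eq:soper} with
\[
S=F/F(\cdot-1),\qquad u=\mathcal U[F]:=S'+\mu(S-1)+F-b .
\]
For $E>0$, let $\Pi(E)$ be the period of the solution of $Y''=1-e^Y$ with $Y(0)=-E$ and $Y'(0)=0$. With $\Pi(0)=2\pi$, the function $\Pi$ is continuous, and the period integral gives $\Pi(E)^2\sim8E$ as $E\to\infty$. Define $\alpha,p,\Delta>0$ by
\[
\alpha=b/\Pi(E)^2,\qquad\Delta=\alpha p,\qquad(N+\Delta)p=1 .
\]
Then $\alpha$ and $\alpha E$ are bounded, and $p\le d$. As $E\to\infty$, we have $\alpha\to0$, $\alpha E\to b/8$ and $p\to d$. For a $p$-periodic function, a delay of $1$ equals a delay of $\Delta$ in the variable $\theta=t/p$. This way of reusing periodic solutions at a larger delay is standard \cite{YP}.

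On $[0,5/4]$, solve
\begin{equation}\label{eq:short}
\xi'=b(1-f),\qquad f=e^{z/\alpha},\qquad z(\theta)=z(\theta-\Delta)+\alpha\log(1+p\xi(\theta)),
\end{equation}
with $\xi(0)=0$ and $z=-\alpha E+\frac b2(1-e^{-E})\theta(\theta+\Delta)$ on $[-\Delta,0]$. On each step of length $\Delta$ this is a linear equation for $\xi$, and it keeps $1+p\xi>0$. The initial function matches $z$ and $z'$ at $0$. Hence $z\in C^1$, and it depends continuously on $E$ in $C^1$.

We claim that for large $N$, uniformly in $E$,
\begin{equation}\label{eq:energy}
|\xi|\lesssim1,\qquad z'=\xi+O(p),\qquad\tfrac12\xi^2+b\alpha G(z/\alpha)=b\alpha G(-E)+O(p).
\end{equation}
Let $M_0=1+\sup_E\sqrt{2b\alpha E}$, and work on an initial interval where $|\xi|,|z'|\le M_0$. There $\int f\lesssim1$. Since $f'=fz'/\alpha$, the supremum and the variation of $f$ are $O(1/\alpha)$. The same holds for $\zeta=b(1-f)/(1+p\xi)$. Now
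\[
z'(\theta)-z'(\theta-\Delta)=\Delta\zeta(\theta).
\]
Summing this identity gives a Riemann sum with error $O(\Delta/\alpha)=O(p)$. Therefore
\[
z'=\int_0^\theta\zeta+O(p)=p^{-1}\log(1+p\xi)+O(p)=\xi+O(p).
\]
The derivative of the energy in \eqref{eq:energy} is $b(f-1)(z'-\xi)$, whose integral is $O(p)$. Since $G(-E)\le E$, it follows that $|\xi|,|z'|<M_0$ for large $N$. The interval thus extends to $[0,5/4]$, and \eqref{eq:energy} is proved.

Next consider a sequence with $E\to\infty$ and $p\to p_0$, where $p_0\ge0$ is small. Along a subsequence, $z$ converges uniformly and $\xi$, which has bounded variation, converges pointwise. Since $\int f\lesssim1$, the limits satisfy $z\le0$ and, almost everywhere,
\[
z'=\xi+O(p_0),\qquad\tfrac12\xi^2-bz=\tfrac18b^2+O(p_0).
\]
These relations show that $\{z=0\}$ is a null set, because $z'=0$ almost everywhere on it. On $\{z<0\}$, we have $f\to0$ locally uniformly and $\xi'=b$. So $\xi=b\theta$ up to the first zero $\theta_*=\frac12+O(p_0)$. Any later component of $\{z<0\}$ begins with $\xi=-b/2+O(p_0)$. It could end only after a length $1+O(p_0)$, so it reaches $5/4$. Thus $\theta_*$ is the only zero, and
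\begin{equation}\label{eq:bounce}
\xi=b(\theta-j)+O(p_0),\qquad z=-\tfrac b8+\tfrac b2(\theta-j)^2+O(p_0),
\end{equation}
where $j=0$ before $\theta_*$ and $j=1$ after it.

It follows that on $[0,1/4]$, uniformly in $E$,
\begin{equation}\label{eq:close}
\|z(\cdot+1)-z\|_{C^1}=o(1),\qquad f(\cdot+1)-f=o(1),\qquad f\lesssim1 .
\end{equation}
Indeed, it is enough to check this along sequences with $N\to\infty$ and $E$ converging in $[0,\infty]$. For an infinite limit, use \eqref{eq:bounce} with $p_0=0$. For a finite limit, \eqref{eq:energy} and Gronwall's inequality give $C^1$ convergence to the $1$-periodic function $\alpha Y(\Pi\theta)$.

Take a smooth $\chi:[0,1]\to[0,1]$ equal to $1$ on $[0,\frac1{16}]$ and to $0$ on $[\frac18,1]$. The function $Z=z+\chi\,(z(\cdot+1)-z)$ extends to a $1$-periodic $C^1$ function. Put $F_E(t)=b\,e^{Z(t/p)/\alpha}$. Then $S=1+O(p)$ and
\[
\mathcal U[F_E]=S\,\frac{Z'(\theta)-Z'(\theta-\Delta)}{\Delta}+b(e^{Z/\alpha}-1)+\mu(S-1).
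\]
For $\theta\in[0,1]\setminus[\frac1{16},\frac14]$ the first two terms cancel by \eqref{eq:short}. On $[\frac1{16},\frac14]$, \eqref{eq:close} gives $\zeta(\cdot+1)-\zeta=o(1)$. So the difference quotient is $\zeta+o(1)$, while $e^{Z/\alpha}=f+o(1)$. Hence
\[
\sup_E\|\mathcal U[F_E]\|_\infty=o(1).
\]

Take $N$ so large that this supremum is less than $\eps$. The map $E\mapsto F_E$ is continuous into $C^1_{\rm loc}$. For $E',E''$ near a given $E$, interpolation from $F_{E'}$ to $F_{E''}$ with a fixed cutoff on $[0,1]$ therefore keeps $|\mathcal U|<\eps$. By periodicity, such transitions can be concatenated. Since $F_0\equiv b$, a translate of every $F_E$ is reached from the equilibrium in finite time with $|u|<\eps$.

\smallskip\noindent\emph{Step 2. Cohorts.}
Describe the state at time $t$ by $S_0=S(t)$ and $\Omega(\theta)=\int_0^\theta F(t-1+\tau)d\tau$, $0\le\theta\le1$. With time counted from $t$, the next generation is given by
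\begin{equation}\label{eq:map}
\begin{aligned}
S(\theta)&=S_0e^{-\mu\theta-\Omega(\theta)}+\int_0^\theta B(\tau)e^{-\mu(\theta-\tau)-\Omega(\theta)+\Omega(\tau)}d\tau,\\
\Omega^+(\theta)&=S_0-S(\theta)+\int_0^\theta(B-\mu S),\qquad S_0^+=S(1).
\end{aligned}
\end{equation}
Call $\theta_j=(\theta_*+j)d$, $0\le j<N$, the \emph{sites}, where $\theta_*$ comes from a limit $E\to\infty$ with $N$ fixed. A \emph{cohort state} $(S_0,x)$ is one in which $\Omega$ is a step function with jumps $x_j\ge0$ at the sites. A site is \emph{occupied} if $x_j>0$. The map \eqref{eq:map} preserves cohort states. Between sites, $S'=B-\mu S$. At a site, $S$ drops to $Se^{-x_j}$, and $x_j^+=S(1-e^{-x_j})$.

Call a cohort state \emph{attainable} if it is a limit of states reached from the equilibrium with $\|u\|_\infty\le\eps$, with $\Omega$ converging away from the sites. The attainable set is closed by a diagonal argument. It is invariant under \eqref{eq:map} for $\|u\|_\infty\le\eps$ by dominated convergence.

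Let $E\to\infty$ in Step 1. The mass of $F_E$ concentrates at the sites. Its mean is $b+o(1)$, as is seen by averaging $\mathcal U[F_E]$. Also $S(0)=1+p\xi(1)$, which tends to $1+O(d^2)$ by \eqref{eq:bounce}. So there is an attainable state with
\begin{equation}\label{eq:unif}
S_0=1+o(d),\qquad x_j=bd(1+o(1))\quad\text{for all }j .
\end{equation}

Call a cohort state \emph{held} if it is a fixed point of \eqref{eq:map} for some input with $\|u\|_\infty<\eps$. This means that $S(1)=S_0$ and that, at each occupied site, $S$ drops from $\sigma_-(x_j)$ to $\sigma_+(x_j)$, where
\[
\sigma_-(x)=\frac x{1-e^{-x}},\qquad\sigma_+(x)=\frac x{e^x-1},\qquad\sigma_\mp(x)=1\pm\frac x2+O(x^2).
\]
Consider two states close to a held state and having the same occupied sites as it. One can be steered to the other in one generation with $|u|<\eps$. Indeed, this prescribes $S$ just before each occupied site and at $\theta=1$. These values are achieved by adding a small constant to the holding input on each intervening interval. Together with closedness, this proves the following principle.

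\begin{quote}
(P) Let a continuous path of held states have the same occupied sites except possibly at its endpoint. If its initial state is attainable, so is the whole path, including the endpoint.
\end{quote}

\smallskip\noindent\emph{Step 3. One cohort absorbs the others.}
The constant input which moves $S$ from $S_1$ to $S_2$ in time $\tau$ is
\begin{equation}\label{eq:steer}
u=(S_2-S_1)/\tau-b+O(|S_1-1|+|S_2-1|).
\end{equation}
In particular, all states of the form \eqref{eq:unif} are held for large $N$.

Let $T_-(X)$ be the time which $S'=\mu(\hat R_0-S)$ takes from $1$ to $\sigma_-(X)$, and $T_+(X)$ the time from $\sigma_+(X)$ to $1$. Both are continuous and strictly increasing on $(0,X_*]$, and $T_\pm(X)\sim X/(2b)$ as $X\to0$. Equation \eqref{eq:Xstar} says that $T_-(X_*)+T_+(X_*)=1$.

Fix $X_1<X_*$ and $L>b/\eps$. Let $\varpi(y)=2y-1$ on $[0,1]$, extended by $\varpi(y+1)=-\varpi(y)$. Define $w(y)=0$ for $y\le0$, and
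\[
w(y)=1+\bigl(1-(y-1)_+/L\bigr)_+\,\varpi(y)\qquad(y>0).
\]
This function is Lipschitz. It equals $2y$ on $[0,1]$, and it equals $1$ at $\frac12,\frac32,\dots$ and for $y\ge L+1$. For $y>0$,
\[
0<w(y)\le2,\qquad|w(y)+w(y+1)-2|\le1/L .
\]
Let $\theta_{j_0}$ be a site nearest to $T_-(X_*)$. For $bd\le X\le X_1$, consider the state
\begin{equation}\label{eq:path}
S_0=1,\qquad x_{j_0}=X,\qquad x_{j_0\pm i}=bd\,w\bigl(i-T_\pm(X)/d\bigr)\quad(i\ge1).
\end{equation}
For large $N$, every such state is held, by the following uses of \eqref{eq:steer}.
\begin{itemize}
\item Between adjacent occupied sites other than $j_0$, the required input is at most $b/(2L)+O(d)$ in magnitude.
\item The first and last sites have mass $bd$, since $T_\pm(X_1)<T_\pm(X_*)$. The two end intervals require an input $o(1)$.
\item The occupied site preceding $j_0$ lies at a distance $T_-(X)+yd$, with $0<y\le1$, and has mass $2bdy$. An input $O(d)$ brings $S$ from $\sigma_+(2bdy)$ to $1$ in time $yd$. The input $0$ then brings it to $\sigma_-(X)$ in time $T_-(X)$. The interval after $j_0$ is treated in the reverse order.
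\end{itemize}

At $X=bd$, the state \eqref{eq:path} has the form \eqref{eq:unif}. It is attainable by (P), applied to a line segment. As $X$ increases, the set of occupied sites changes at finitely many values, at which some masses become zero. Repeated use of (P) shows that the state with $X=X_1$ is attainable. Its other cohorts have total mass at most
\[
2b\bigl(1-T_-(X_1)-T_+(X_1)\bigr)+O(d).
\]
Choose $X_1$ close to $X_*$ and then $N$ large. A true solution approximating this state satisfies the first two inequalities of \eqref{eq:cohort}, with $\mathcal I$ a short interval around the large cohort. Across $\mathcal I$, $S$ falls by more than $X_*-\eta-(\mu+b+\eps)\eta$. Since $\eta$ may be decreased, the third inequality follows.

\smallskip\noindent\emph{Step 4. Approximation of the kernel.}
Keep this input and the solution $(S,F)$, and let $(S_k,F_k)$ be the solution for $A_k$. Use the norm $\|\phi\|=\sup_{t\le t_0+1}e^{-\nu t}|\phi(t)|$ with $\nu\ge1$. We have
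\[
(S_k-S)'=-(\mu+\Lambda_k)(S_k-S)-S(\Lambda_k-\Lambda),
\]
and $F_k-F=S_k(\Lambda_k-\Lambda)+(S_k-S)\Lambda$. Hence $\|S_k-S\|+\|F_k-F\|\le C'\|\Lambda_k-\Lambda\|$, with $C'$ independent of $k$ and $\nu$. Moreover,
\[
\|\Lambda_k-\Lambda\|\le\mathcal LA_k(\nu)\|F_k-F\|+\|A_k*F-F(\cdot-1)\| .
\]
The last term tends to zero, since $F$ is continuous and is constant for $t\le0$. Also $\mathcal LA_k(\nu)\to e^{-\nu}$. Choosing $C'e^{-\nu}<1$ proves uniform convergence on $[0,t_0+1]$, which preserves the strict inequalities \eqref{eq:cohort}. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}
Constants depend only on $\mu$, $b$ and $\vartheta$. Theorem \ref{thm:fail}, with uniform densities on $[(1-1/k)m,m]$, gives $\Gamma\ge X_*/3\gtrsim m$. The input $u\equiv\eps$ gives $\Gamma\ge\eps/\mu$, by Theorem \ref{thm:iss}(ii) for the nominal rate $\hat B+\eps$.

For the upper bounds, Lemma \ref{lem:pers} and the limiting argument after it reduce the problem to complete solutions, with $\inf F>0$ when $\eps$ is small. Put $s=S-1$ and $s_*=\|s\|_\infty$. By \eqref{eq:red}, it suffices to prove $s_*\lesssim\eps+m$. Since $s_*\lesssim1+\eps$, we may assume that $\eps$ and $m$ are small. The bound \eqref{eq:Slow} uses only $\int A=1$, so $S\asymp1$. Put
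\[
f=F/b,\quad\lambda=A*f,\quad\ell=\log S,\quad m_1=\int\tl A\asymp m,\quad w=\tl A/m_1,\quad J=w*f .
\]
Then $f=S\lambda$ and $m_1J'=s\lambda$. The equation for $S$ gives $mJ\lesssim m+s_*$, and $[f]_T\lesssim T$ for $T\ge1$.

Because $A$ vanishes on $[0,\vartheta m)$, we have $\int_t^{t+\vartheta m}\lambda\le m_1J(t)$. So, for $0\le t'-t\le\vartheta m$, the ratio $J(t')/J(t)$ lies between $\min\{1,\inf S\}$ and $\max\{1,\sup S\}$. Iteration gives, for $|t'-t|\le3m$,
\begin{equation}\label{eq:harn}
J(t')\asymp J(t),\qquad\frac{J(t')}{J(t)}=1+O(s_*),\qquad\int_{t-3m}^{t+3m}\lambda\lesssim mJ(t).
\end{equation}
In particular $[\lambda/J]_T\lesssim T$ for $T\ge m$.

\smallskip\noindent\emph{An averaged entropy.}
Put $\eta=\eps^2+m(\eps+s_*+m)$. Write $X\approx X'$ if, for every $T\ge1$, the integrals of $X$ and $X'$ over any interval of length at most $T$ differ by $O(\eta T)$. Let $y=\log J$ and $p(t,r)=w(t-r)\lambda(r)/(w*\lambda)(t)$. Since $A*J=w*\lambda$, two applications of Jensen's inequality give
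\begin{equation}\label{eq:jensen}
(\tl A*y)'=y-A*y\ge\log\frac{w*(S\lambda)}{w*\lambda}\ge\int p(t,r)\ell(r)\,dr=:\ell_p(t).
\end{equation}
We show that $\ell_p\approx\ell$. Define
\[
Z(x)=\iint_{r<x<t}p(t,r)\,dr\,dt\in[0,m],\qquad z_0=\int\tl w\le m .
\]
Then $Z'(x)=\int p(t,x)dt-1$. Fubini's theorem and integration by parts, each with boundary terms $O(ms_*)$, give
\[
\ell-\ell_p\approx-\ell Z'\approx\ell'(Z-z_0)\approx b(1-f)(Z-z_0).
\]
The last step uses $\ell'=b(1-f)+O(\eps+s_*(1+f))$.

The function $W(\tau)=\int_0^\tau(\tl w-z_0w)$ is supported in $[0,m]$. Put $\Xi=W*f$ and $\xi=\Xi'=\tl w*f-z_0J$. By \eqref{eq:harn} and \eqref{eq:tail},
\[
|\xi|\lesssim mJ,\quad|\Xi|\lesssim m^2J,\quad Z-z_0=\xi/J+O(ms_*),\quad f=J+\xi'+O(s_*f).
\]
Consequently,
\[
(1-f)(Z-z_0)\approx\frac{(1-J-\xi')\xi}J=\Bigl(\frac{1-J}J\,\Xi-\frac{\xi^2}{2J}\Bigr)'+\frac{J'}{J^2}\Bigl(\Xi-\frac{\xi^2}2\Bigr).
\]
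The differentiated expression is $O(m^2(1+J))=O(\eta)$. The last term is $O(ms_*(\lambda/J+\lambda))$. This proves $\ell_p\approx\ell$.

Now let $V=g(S)+bm_1G(y)$ and $V_*=\sup V$. We have $m_1y=\tl A*y+O(ms_*)$ and
\[
(g(S)+bm_1J)'=(1-1/S)(b+u-\mu s)\le b\ell-cs^2+C\eps^2 .
\]
With \eqref{eq:jensen}, this shows that Lemma \ref{lem:win} applies to $V$, with $Q=cs^2$ and $C\eta$ in place of $\eta$, for every $T\ge1$. In particular $[s^2]_T\lesssim V_*+\eta T$.

\smallskip\noindent\emph{The cross term.}
Take $\kappa=m$ in Lemma \ref{lem:sat}, and let $\varrho=s+b\,\tl w*(f-1)$. Then $\varrho'=u-\mu s-b(J-1)$ and $|\varrho|\lesssim|s|+m(1+J)$. Hence
\[
(\varrho h(y))'\le-\tfrac b2\psi(y)+C(\eps^2+s^2)+C\bigl(s^2+ms_*(1+J)\bigr)\lambda/J .
\]
For $r\in[t-m,t]$, we have $s(t)^2\le s(r)^2+Cms_*(1+J(t))$. Averaging over $r$ and using \eqref{eq:harn} gives $[s^2\lambda/J]_T\lesssim[s^2]_T+\eta T$. Also $|\varrho h(y)|\lesssim V_*+\eta$. Therefore $[\psi(y)]_T\lesssim V_*+\eta T$.

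Since $-y\lesssim1+V_*/m$, Lemma \ref{lem:sat} yields $[V]_T\lesssim(1+V_*)(V_*+\eta T)$. With $T$ a large constant multiple of $1+V_*$, Lemma \ref{lem:win} gives $V_*\lesssim(1+V_*)\eta$. As $\eta$ is small,
\[
s_*^2\lesssim V_*\lesssim\eps^2+m(\eps+s_*+m),
\]
and so $s_*\lesssim\eps+m$. \qed

\section{Difficulties and Keys for Robustness}

The derivative of the Volterra functional does not see the level of infection. Recovering a missing variable by a cross term is a classical device for damped oscillators and for strict Lyapunov functions \cite{MM}. Here $y$ plays the role of position and $s$ that of velocity. The uniformity in $m$ is an analogue of Loud's bound on the velocity of a forced oscillator, which does not depend on the stiffness \cite{Lo,GGGH}.

Two points make the device work for \eqref{eq:km}. First, the Jensen defect $D$, which can be discarded in a stability proof \cite{Me}, is exactly the nonlinear forcing in the linear equation \eqref{eq:log}. Linear renewal theory therefore controls the history even far from equilibrium. Second, the saturation $h$ has level $b$ and slope $\min\{m,b\}$. One estimate then covers both the oscillatory regime and the slow regime near the threshold.

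For a fixed generation time, $D$ vanishes identically and Lemma \ref{lem:ren} fails. Different phases within a generation never mix, so a phase which has been emptied stays empty for a long time. The input can then empty one phase after another without having to maintain its earlier work. The final state resembles the single-year-class solutions for periodical insects \cite{Bu}. In the present model, competition favours the uniform distribution over phases, and the concentration is produced entirely by the small input.

\section{Concluding Remarks}

This paper has separated two properties which the Volterra functional does not distinguish. Convergence under constant supply is insensitive to the infectivity profile. Robustness holds with a linear gain for each profile satisfying \eqref{eq:ass}, uniformly through the bifurcation and for arbitrarily short infections, but it is not uniform over profiles. In the setting of Theorem \ref{thm:sharp}, the price of not knowing the profile is an additive term of the order of the births in one generation.

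The constants have not been optimized, and the transient bound $\Phi$ comes from a compactness argument. The inputs in Theorem \ref{thm:fail} are designed and act for a long time, so the theorem says nothing about typical random fluctuations. It remains open how many stages and how much time are needed to produce a cohort with an input of a given size.

\end{document}
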